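\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Optimal regularity in an envelope theorem]{The optimal regularity in an envelope theorem for convex scalar problems of Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The envelope theorems of Blot and Yilmaz yield a $C^1$ value function and continuous multipliers. We determine how far this can be improved for a class of scalar problems of Calculus of Variations parameterized by their boundary values. The Lagrangian $L(t,x,v)$ is $C^4$ and convex in $(x,v)$, with $|L_{xv}|\leq K L_{vv}$ locally. The solutions are assumed to exist and to be locally bounded in $C^1$. We require $L_{vv}>0$ at the two ends of the solution, and allow $L_{vv}$ to vanish anywhere else. Then the value function is of class $C^{2,1/5}$. The exponent $1/5$ is optimal for a polynomial of degree four, and also for a $C^\infty$ problem whose solution is everywhere differentiable in the parameter. No positive exponent survives if one of the two conditions on $L_{vv}$ is dropped. With one integral constraint, or with a second state variable, the value function need not be $C^2$.
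\end{abstract}

\maketitle

\section{Introduction}
Let $I:=[-1,1]$. We study the dependence on $\pi=(a,b)\in\R^2$ of the value of the problem of Calculus of Variations
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
{\rm Minimize} & J(x) := \int_I L(t,x(t), x'(t))\, dt\\
{\rm subject} \; {\rm to} & x \in C^1(I, \R),\; x(-1) = a,\; x(1) = b,
\end{array}
\right.
\]
and the dependence on $\pi\in\R$ of the multiplier of the problem of Static Optimization
\[
(\mathcal{M}, \pi)
\left\{
\begin{array}{rl}
{\rm Minimize} & \int_I F(t,u(t))\, dt\\
{\rm subject} \; {\rm to} & u \in C^0(I, \R),\; \int_I u(t)\,dt = \pi.
\end{array}
\right.
\]
In both cases $V(\pi)$ stands for the optimal value.

Blot and Yilmaz \cite{BY1} prove envelope theorems for much larger classes of problems; see also \cite{BY2} for Optimal Control. To put $(\mathcal{V},\pi)$ in their form, one translates the time, changes the sign of $L$, and subtracts from $x$ the affine function with boundary values $a$ and $b$. Under weak assumptions on the data, and assuming that the solution has directional derivatives in $\pi$, they obtain that $V$ is $C^1$ and that the multipliers are continuous. They need no second order condition. We ask how much more is true, still without nondegeneracy along the solution, when the data are smooth and convex.

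The known answers are the following. Convexity makes $V$ differentiable \cite{BS}, and even $C^{1,1}$, since $V$ is both convex and semiconcave (cf. \cite{CS}). If $L_{vv}>0$ along the whole solution, the Euler equation is a regular differential equation, and a smooth $L$ gives a smooth $V$. The $C^2$ theorems of economic theory \cite{Sa}, \cite{SV}, which concern an infinite horizon, also rest on strong concavity. Degenerate problems have been studied in finite dimension. Kiselman \cite{Ki1} showed that the plane shadow of a $C^\infty$ convex body of $\R^3$ need not be $C^2$. The Minkowski sum of two plane convex bodies, which is locally an infimal convolution, is $C^{6,2/3}$ if the bodies are analytic \cite{Ki2} and $C^4$ if they are $C^\infty$ \cite{Bo}, and both results are optimal; see also \cite{BJ}. The allocation problem $(\mathcal{M},\pi)$, which goes back to \cite{AP}, is the infimal convolution of a continuum of functions. We know of no earlier result beyond $C^{1,1}$ for $(\mathcal{V},\pi)$ or $(\mathcal{M},\pi)$ that allows $L_{vv}$ or $F_{uu}$ to vanish.

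We find the exact regularity for these two problems. Suppose that $L$ is $C^4$ and convex in $(x,v)$, that $|L_{xv}|\leq KL_{vv}$ locally, that solutions exist and are locally bounded in $C^1$, and that $L_{vv}>0$ at the two ends of the solution. Then $V$ is of class $C^{2,1/5}$ (Theorem \ref{th31}). Under the corresponding assumptions the multiplier of $(\mathcal{M},\pi)$ is of class $C^{1,1/5}$. We assume neither analyticity, nor a finite order of vanishing of $L_{vv}$, nor differentiability of the solution. Examples show that this is the end of the possible improvements (Theorem \ref{th51}). The exponent $1/5$ is attained by $L=\frac14v^4+t^2v$. It cannot be increased for $C^\infty$ data even if all the assumptions of \cite{BY1} are added. Neither condition on $L_{vv}$ can be omitted. Finally $V$ can fail to be $C^2$ when one adds a second state variable, or a single qualified integral constraint; in the latter case the multiplier is not $C^1$.

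The proof of the positive result measures the degeneracy by one quantity, which combines $L_{vv}$ with the right-hand side of the Euler equation. We damp the Jacobi equation where this quantity is smaller than a threshold $\rho$. This changes the Hessian of $V$ by $O(\rho)$, and makes it Lipschitz in $\pi$ with constant $O(\rho^{-4})$. The exponent $1/5$ comes from balancing the two bounds.

The paper is organized as follows. Section 2 fixes the notation and recalls three standard tools. Section 3 states the second order envelope theorem. Section 4 proves it, by an a priori estimate followed by an approximation. Section 5 states and constructs the examples.

\section{Notation and Preliminaries}
Partial derivatives are written as subscripts, and $[f]:=f(1)-f(-1)$. Odd roots of negative numbers are the real ones. As in \cite{BY1}, $D_F$ is the Fr\'echet differential.

\subsection{H\"older classes.}\label{ss21} For $0<\alpha\leq1$, a function is of class $C^{n,\alpha}$ when it is $C^n$ and its derivatives of order $n$ are $\alpha$-H\"older. Let $w$ be a function of one variable which is $C^{1,\alpha}$ near $s_0$. If $|w(s)-w(s_0)|\sim c|s-s_0|^{1+\gamma}$ as $s\to s_0$ from one side, with $c,\gamma>0$, then $w'(s_0)=0$, and therefore $\alpha\leq\gamma$.

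\subsection{Nonnegative functions.} Let $f\in C^2([-\delta,\delta],\R)$ satisfy $0\leq f\leq K$ and $|f''|\leq K$. Glaeser's inequality \cite{Gl} reads
\begin{equation}\label{eq21}
|f'(0)|\leq \Big(\frac1\delta+\frac\delta2\Big)\sqrt{Kf(0)}.
\end{equation}
It is obvious if $f(0)=0$. Otherwise take $s=\delta\sqrt{f(0)/K}$ in the inequality $0\leq f(0)-s|f'(0)|+Ks^2/2$.

\subsection{Convex functions.}\label{ss23} Let $V$ be a finite convex function on an open ball of $\R^n$. Suppose that $V\leq\Phi$, with equality at a point where $\Phi$ is differentiable. Then $V$ lies between $\Phi$ and a supporting affine function, so it is differentiable at this point, with the differential of $\Phi$ (cf. \cite{BS}). If $V$ is everywhere differentiable, it is $C^1$. If moreover $V$ is the pointwise limit of a sequence of differentiable convex functions, their differentials converge to $D_FV$ uniformly on compact sets (\cite{Ro}, Theorems 25.5 and 25.7).

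\section{A second order envelope theorem}
Let $L:I\times\R\times\R\to\R$ and $\pi_0=(a_0,b_0)\in\R^2$. Our assumptions are taken from this list.
\vskip1mm
\noindent
\underline{\bf Condition on the solutions.}\\
{\bf (C{\sc sol})} There is an open ball $P$ centered at $\pi_0$ such that $(\mathcal{V},\pi)$ has a solution $x(\pi)$ for each $\pi\in P$, and $\sup_{\pi\in P}\Vert x(\pi)\Vert_{C^1}<+\infty$.\\
\underline{\bf Conditions on the integrand.}\\
{\bf (C{\sc int}1)} $L$ is of class $C^4$, and $L(t,\cdot,\cdot)$ is convex for each $t\in I$.\\
{\bf (C{\sc int}2)} On each compact subset of $I\times\R\times\R$ we have $|L_{xv}|\leq KL_{vv}$ for some constant $K$.\\
\underline{\bf Condition at the ends.}\\
{\bf (C{\sc end})} $L_{vv}(t,x(\pi_0)(t),x(\pi_0)'(t))>0$ for $t=-1$ and for $t=1$.

\begin{theorem}\label{th31} {\bf (Envelope Theorem).} Under (C{\sc sol}), (C{\sc int}1), (C{\sc int}2) and (C{\sc end}), the value function $V$ of $(\mathcal{V},\pi)$ is of class $C^{2,1/5}$ on a neighborhood of $\pi_0$. For $\pi=(a,b)$ in this neighborhood and $\varpi=(\varpi_1,\varpi_2)\in\R^2$,
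\begin{equation}\label{eq31}
D_FV(\pi)\cdot\varpi=L_v(1,b,x(\pi)'(1))\,\varpi_2-L_v(-1,a,x(\pi)'(-1))\,\varpi_1.
\end{equation}
\end{theorem}

If $u$ solves $(\mathcal{M},\pi)$ and $F$ is $C^1$, then $F_u(t,u(t))$ does not depend on $t$. This constant is the multiplier $\mu(\pi)$.

\begin{corollary}\label{cor32}
Let $F\in C^4(I\times\R,\R)$ be convex in its second variable. Assume that $(\mathcal{M},\pi)$ has uniformly bounded solutions $u(\pi)$ for $\pi$ near $\pi_0\in\R$, and that $F_{uu}(t,u(\pi_0)(t))>0$ for $t=\pm1$. Then $\mu=V'$ near $\pi_0$, and $\mu$ is of class $C^{1,1/5}$ there.
\end{corollary}

\begin{remark}\label{rem33}
Condition (B{\sc sol}1) of \cite{BY1}, namely existence of the solutions and their continuity at $\pi_0$, implies (C{\sc sol}). The solutions need not be unique. Under (C{\sc int}1), condition (C{\sc int}2) holds for all Lagrangians of the form $F(t,v-f(t,x))+g(t,x)$ with $F,f,g$ smooth, since then $L_{xv}=-f_xL_{vv}$. This form includes the separable Lagrangians, and it is the form met in models of optimal growth.
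\end{remark}

\section{Proofs of the results of Section 3}
\subsection{An a priori estimate.} We first assume that $L_{vv}>0$. The point is to obtain a bound which does not involve the minimum of $L_{vv}$.

\begin{proposition}\label{prop41}
Let $K_0\geq1$, let $\Omega\subset[-K_0,K_0]^2$ be a closed rectangle, and let $P$ be an open ball of $\R^2$. Let $L\in C^4(I\times\Omega,\R)$ be convex in $(x,v)$, with $L_{vv}>0$. For $\pi\in P$, let $x(\cdot,\pi)$ be a solution of the Euler equation with boundary values $\pi$, such that $x$ and $x':=x_t$ are $C^2$ on $I\times P$. Assume the following.
\begin{itemize}
\item[{\bf (i)}] The derivatives of $L$ of order at most $4$ are bounded by $K_0$, and $|L_{xv}|\leq K_0L_{vv}$.
\item[{\bf (ii)}] $(x,x')$ stays in $\Omega$, at distance at least $1/K_0$ from its boundary.
\item[{\bf (iii)}] $L_{vv}(t,x(t,\pi),x'(t,\pi))\geq1/K_0$ for $t=\pm1$ and $\pi\in P$.
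\end{itemize}
Then $W(\pi):=J(x(\cdot,\pi))$ satisfies, for all $\pi,\pi_1\in P$,
\[
\Vert D_F^2W(\pi)\Vert\leq K,\qquad \Vert D_F^2W(\pi)-D_F^2W(\pi_1)\Vert\leq K|\pi-\pi_1|^{1/5},
\]
where $K$ depends only on $K_0$.
\end{proposition}

The proof takes up the next three subsections. There, $K$ denotes positive constants which depend only on $K_0$, and an extremal is one of the curves $t\mapsto(t,x(t,\pi),x'(t,\pi))$.

\subsection{A measure of the degeneracy.} On $I\times\Omega$ we set $\mathcal{T}:=\partial_t+v\partial_x$ and
\[
A:=L_{vv},\qquad B:=L_{xv},\qquad \Delta:=AL_{xx}-B^2,\qquad G:=L_x-\mathcal{T}L_v.
\]
These four functions are bounded by $K$ in $C^2$. The Euler equation is $Ax''=G$, and differentiating $G$ gives
\begin{equation}\label{eq41}
G_v=-\mathcal{T}A.
\end{equation}
We define
\[
R:=A^3+G^4,\qquad r:=R^{1/12}.
\]
The powers are suggested by $L=\frac14v^4+t^2v$, for which $A^3$ and $G^4$ are proportional along the curve $v^3+t^2=0$. By convexity and (i),
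\begin{equation}\label{eq42}
0<r\leq K,\quad A\leq r^4,\quad |G|\leq r^3,\quad |B|\leq KA,\quad 0\leq\Delta\leq KA.
\end{equation}
Below, $\nabla$ is the gradient in $(t,x,v)$.

\begin{lemma}\label{lem42}
There is $\delta>0$, depending only on $K_0$, such that the following assertions hold along each extremal.
\begin{itemize}
\item[{\bf (a)}] $A\geq1/(2K_0)$ when $|t|\geq1-\delta$.
\item[{\bf (b)}] $|\nabla A|\leq K\sqrt A$ and $|\nabla\Delta|\leq K(\sqrt\Delta+A)$.
\item[{\bf (c)}] $|R_v|\leq Kr^{10}$ and $|R_t|+|R_x|\leq Kr^9$.
\item[{\bf (d)}] $|\frac{d}{dt}(1/r)|\leq K/A$.
\item[{\bf (e)}] $\int_I r^6A^{-1}\,dt\leq K$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf (a)} The derivative $\frac{d}{dt}A^2=2(A\,\mathcal{T}A+GA_v)$ is bounded by $K$, so (a) follows from (iii).

{\bf (b)} When $|t|\leq1-\delta$, assumption (ii) allows us to apply (\ref{eq21}) to $A$ and to $\Delta$ in the three coordinate directions. When $|t|\geq1-\delta$, both gradients are bounded by $K$ and we use (a).

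{\bf (c)} We have $\nabla R=3A^2\nabla A+4G^3\nabla G$. The first term is at most $Kr^{10}$ and the second is at most $Kr^9$. By (\ref{eq41}) and (b), $|G_v|\leq K\sqrt A\leq Kr^2$, so the $v$-component of the second term is at most $Kr^{11}$.

{\bf (d)} By (c), $|A\frac{d}{dt}R|=|A\,\mathcal{T}R+GR_v|\leq Kr^{13}$. Moreover $\frac{d}{dt}(1/r)=-\frac1{12}r^{-13}\frac{d}{dt}R$.

{\bf (e)} Since $r^6\leq A^{3/2}+G^2$, it is enough to bound $N:=\int_IG^2A^{-1}dt=\int_IGx''dt$. An integration by parts and the bound on $G_v$ give
\[
N=[Gx']-\int_Ix'\Big(\mathcal{T}G+G_v\frac GA\Big)dt\leq K+K\int_I\frac{|G|}{\sqrt A}\,dt\leq K+K\sqrt N.
\]
Hence $N\leq K$.
\end{proof}

\subsection{A damped Jacobi equation.} For $\rho\in[0,1]$ we define on $I\times\Omega$
\[
\chi:=\frac{R^2}{R^2+\rho^{24}},\qquad m:=\frac\chi A,\qquad r_\rho:=\max\{r,\rho\}.
\]
Since $R^2=r^{24}$, we have
\begin{equation}\label{eq43}
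0<\chi\leq(r/r_\rho)^{24}\leq1,\qquad\text{and}\qquad\chi\geq\tfrac12\ \text{ where } r\geq\rho.
\end{equation}
Fix $\varpi\in\R^2$ with $|\varpi|\leq1$. Along an extremal we consider the linear problem
\begin{equation}\label{eq44}
h'=m(q-Bh),\qquad q'=m(\Delta h+Bq),\qquad (h(-1),h(1))=\varpi.
\end{equation}
The two differential equations imply
\begin{equation}\label{eq45}
(hq)'=m(q^2+\Delta h^2)\geq0.
\end{equation}
If $h(\pm1)=0$, then (\ref{eq45}) forces $q=0$, and then $h=0$. Thus (\ref{eq44}) has a unique solution, and this solution is a $C^1$ function of $(\pi,\rho)$. We put
\[
E(\pi,\rho):=[hq].
\]

When $\rho=0$, (\ref{eq44}) is the Jacobi equation. Indeed, let $h:=x_\pi\cdot\varpi$, and let $q:=Bh+Ah'$ be the corresponding derivative of $L_v(t,x,x')$. Differentiating the Euler equation gives $q'=L_{xx}h+Bh'=(\Delta h+Bq)/A$. Since $D_FW(\pi)\cdot\varpi=[L_vh]$, and since the boundary values of $h$ do not depend on $\pi$, we get
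\begin{equation}\label{eq46}
E(\pi,0)=D_F^2W(\pi)\cdot(\varpi,\varpi).
\end{equation}

\begin{lemma}\label{lem43}
Let $\rho\in[0,1]$, let $(h,q)$ solve (\ref{eq44}), and set $y:=(q^2+\Delta h^2+A^2)^{1/2}$. Then
\begin{itemize}
\item[{\bf (a)}] $|h|\leq K$;
\item[{\bf (b)}] $y\leq Kr_\rho$;
\item[{\bf (c)}] $\int_Ir_\sigma^{-n}\,my^2\,dt\leq K\sigma^{1-n}$ whenever $\sigma>0$, $\sigma\geq\rho$ and $n\geq2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the new time $\tau$ given by $d\tau=m\,dt$. Let $\nu(t):=\exp\int_{-1}^tmB\,ds$. As $|mB|\leq K_0$, we have $1/K\leq\nu\leq K$. The functions $H:=\nu h$ and $Q:=q/\nu$ satisfy
\begin{equation}\label{eq47}
\frac{dH}{d\tau}=\nu^2Q,\qquad\frac{dQ}{d\tau}=\nu^{-2}\Delta H.
\end{equation}

{\bf (a)} We have $d(H^2)/d\tau=2\nu^2hq$, and $hq$ is nondecreasing by (\ref{eq45}). So $H^2$ is first nonincreasing and then nondecreasing, and it attains its maximum at an end of $I$.

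{\bf (b)} Let $\Lambda:=\int_Im\,dt$ be the $\tau$-length of $I$. By Lemma \ref{lem42}(a) and $\rho\leq1$, we have $m\geq1/K$ when $|t|\geq1-\delta$. Hence $\Lambda\geq1/K$.

The function $1/r_\rho$ is $K$-Lipschitz in $\tau$. Indeed its derivative vanishes almost everywhere on $\{r\leq\rho\}$, and on $\{r>\rho\}$ we use Lemma \ref{lem42}(d) and $1/A\leq2m$. At the ends of $I$ we have $1/r_\rho\leq K$.

Now fix $t_*\in I$ and put $s:=r_\rho(t_*)$. The previous remarks give $1/s\leq K+K\Lambda$, and so $\Lambda\geq1/(Ks)$. Therefore, if $c>0$ is small enough in terms of $K_0$, there is an interval $I_*\subset I$ which contains $t_*$ and has $\tau$-length $c/s$, and on it $1/r_\rho\geq1/(2s)$. On $I_*$ we have $\Delta\leq Ks^4$ by (\ref{eq42}). By (\ref{eq47}) and (a), the oscillation of $Q$ on $I_*$ is at most $Ks^3$. By the mean value theorem applied to $H$, there is a point of $I_*$ where $|Q|\leq Ks$. Since $s\leq K$, we get $|q(t_*)|\leq Ks$. The other two terms of $y$ are handled by (\ref{eq42}).

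{\bf (c)} Let $s\geq\sigma$, and suppose that the compact set $\{t\in I:r\leq s\}$ is not empty. At its first point and at its last point we have $|hq|\leq Ks$, by (a) and (b). We integrate (\ref{eq45}) between these two points. Since $mA^2\leq A\leq Kr$, we obtain
\[
\int_{\{r\leq s\}}my^2\,dt\leq Ks.
\]
Splitting $I$ into the sets $\{2^j\sigma\leq r_\sigma<2^{j+1}\sigma\}$, $j\geq0$, we bound the integral in (c) by $K\sum_{j\geq0}(2^j\sigma)^{-n}2^{j+1}\sigma\leq4K\sigma^{1-n}$.
\end{proof}

\begin{lemma}\label{lem44}
For $\pi\in P$ and $0<\rho\leq1$, we have $|E_\rho(\pi,\rho)|\leq K$ and $|E_\pi(\pi,\rho)|\leq K\rho^{-4}$.
\end{lemma}
\begin{proof}
{\sf Step 1: the variation of $E$.} Let a dot denote the derivative, at fixed $t$, in any direction of the variables $(\pi,\rho)$. From (\ref{eq44}),
\[
(\dot qh-q\dot h)'=-q^2\,\dot m+2qh\,(mB)^{\textstyle\cdot}+h^2\,(m\Delta)^{\textstyle\cdot}.
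\]
As $\dot h(\pm1)=0$, the integral of the left-hand side over $I$ is $\dot E$.

We now freeze the functions $h,q$ at the value of $(\pi,\rho)$ under consideration, and we define a $C^1$ function on $I\times\Omega$ by
\[
\Psi(t,x,v):=-q(t)^2+2q(t)h(t)B(t,x,v)+h(t)^2\Delta(t,x,v).
\]
The previous identity says that $E$ has the same first derivatives at $(\pi,\rho)$ as
\begin{equation}\label{eq48}
\int_I(m\Psi)(t,x(t,\pi),x'(t,\pi))\,dt,
\end{equation}
in which $\Psi$ is held fixed. Along the extremal under consideration,
\begin{equation}\label{eq49}
|\Psi|\leq Ky^2,\qquad|\nabla\Psi|\leq Ky.
\end{equation}
The first bound follows from $|B|\leq KA$ and $|h|\leq K$. For the second, (\ref{eq44}) and (\ref{eq45}) show that the terms of $\Psi_t$ which contain $h'$ or $q'$ cancel:
\[
-2qq'+2B(qh)'+2\Delta hh'=0.
\]
What remains is $\nabla\Psi=2qh\nabla B+h^2\nabla\Delta$, and Lemma \ref{lem42}(b) applies.

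{\sf Step 2: the derivative in $\rho$.} We have
\[
\Big|\frac{\partial m}{\partial\rho}\Big|=\frac{24\rho^{23}m}{R^2+\rho^{24}}\leq24\rho^{23}r_\rho^{-24}m.
\]
So (\ref{eq49}) and Lemma \ref{lem43}(c), with $\sigma=\rho$ and $n=24$, give $|E_\rho|\leq K$.

{\sf Step 3: a formula for the derivative in $\pi$.} From now on the dot is the derivative in a unit direction of the variable $\pi$, and $k:=\dot x$. The pair $(k,Bk+Ak')$ solves a problem of the form (\ref{eq44}) without damping. Let $z$ be the function $y$ of Lemma \ref{lem43} for this pair. That lemma, used with damping parameter $0$ and with $\sigma=\rho$, gives
\begin{equation}\label{eq410}
|k|\leq K,\qquad|k'|\leq K\frac zA,\qquad\int_Ir_\rho^{-5}\,\frac{z^2}A\,dt\leq K\rho^{-4}.
\end{equation}

We must avoid differentiating the factor $1/A$ in (\ref{eq48}), since $A$ may be much smaller than $r^4$. Along every extremal the Euler equation gives $1/A=(A^2+G^3x'')/R$. Hence the integrand of (\ref{eq48}) equals $f+gx''$, where
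\[
f:=\omega A^2\Psi,\qquad g:=\omega G^3\Psi,\qquad\omega:=\frac\chi R=\frac R{R^2+\rho^{24}}.
\]
We differentiate this expression and integrate the term $gk''$ by parts. The two terms $g_vx''k'$ cancel, and we are left with
\begin{equation}\label{eq411}
\dot E=[gk']+\int_I(f_v-\mathcal{T}g)\,k'\,dt+\int_I(Af_x+Gg_x)\,\frac kA\,dt.
\end{equation}

{\sf Step 4: the three terms of (\ref{eq411}).} The first term is bounded by $K$, because of (iii).

We have $\omega=\chi r^{-12}$ and $|d\omega/dR|\leq\chi R^{-2}$. With (\ref{eq42}) and Lemma \ref{lem42}(b), (c), this yields
\[
\begin{array}{lll}
|\omega A^2|\leq\chi r^{-4},\quad&|(\omega A^2)_v|\leq K\chi r^{-6},\quad&|(\omega A^2)_x|\leq K\chi r^{-7},\\[1mm]
|\omega G^3|\leq\chi r^{-3},&|(\omega G^3)_t|\leq K\chi r^{-6},&|(\omega G^3)_x|\leq K\chi r^{-6}.
\end{array}
\]
Together with (\ref{eq49}) we obtain
\begin{equation}\label{eq412}
|f_v-\mathcal{T}g|\leq K\chi(y^2r^{-6}+yr^{-4}),\qquad|Af_x+Gg_x|\leq K\chi(y^2r^{-3}+y).
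\end{equation}

By (\ref{eq43}), $\chi^{1/2}r^{-j}\leq r_\rho^{-j}$ for $0\leq j\leq12$. Since $y\leq Kr_\rho$ and $r_\rho\leq K$, it follows that
\[
|f_v-\mathcal{T}g|\,|k'|\leq Kr_\rho^{-5}\,\frac{\chi^{1/2}yz}A\leq Kr_\rho^{-5}\Big(my^2+\frac{z^2}A\Big).
\]
By Lemma \ref{lem43}(c) and (\ref{eq410}), the second term of (\ref{eq411}) is bounded by $K\rho^{-4}$.

For the third term we apply $s\leq1+s^6$ to $s=r_\rho^5r^{-3}$, and we use (\ref{eq43}) and $y\leq Kr_\rho$ again:
\[
\chi y^2r^{-3}\leq\chi y^2r_\rho^{-5}+\chi y^2r_\rho^{25}r^{-18}\leq\chi y^2r_\rho^{-5}+Kr^6.
\]
In the same way
\[
\chi y\leq\chi y^2r_\rho^{-5}+\chi r_\rho^5\leq\chi y^2r_\rho^{-5}+\rho^{-1}r^6.
\]
By (\ref{eq412}), Lemma \ref{lem43}(c) and Lemma \ref{lem42}(e), the third term of (\ref{eq411}) is bounded by $K\rho^{-4}+K\rho^{-1}$. The lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop41}.} Lemma \ref{lem43}(a), (b) and (\ref{eq46}) give $\Vert D_F^2W\Vert\leq K$. So we may assume that $0<|\pi-\pi_1|\leq1$. As $E$ is continuous at $\rho=0$, Lemma \ref{lem44} gives
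\[
|E(\pi,0)-E(\pi_1,0)|\leq2K\rho+K\rho^{-4}|\pi-\pi_1|\qquad(0<\rho\leq1).
\]
We choose $\rho=|\pi-\pi_1|^{1/5}$, use (\ref{eq46}), and take the supremum over $|\varpi|\leq1$. \qed

\subsection{Proof of Theorem \ref{th31}.}
{\sf Step 1: the first differential.} Since $J$ is convex, $V$ is convex on $P$. Let $l_\varpi$ be the affine function with boundary values $\varpi$. We have $V(\pi+\varpi)\leq J(x(\pi)+l_\varpi)$, with equality at $\varpi=0$. By Subsection \ref{ss23}, $V$ is $C^1$ and $D_FV(\pi)\cdot\varpi=\int_I(L_xl_\varpi+L_vl_\varpi')\,dt$. Along $x(\pi)$ the function $L_v$ is a primitive of $L_x$, and (\ref{eq31}) follows.

{\sf Step 2: nondegenerate problems.} Let $S>0$ bound $|x(\pi)|$ and $|x(\pi)'|$ for all $\pi\in P$. For $|v|<S+1$ and $0<\varepsilon\leq1$ we set
\[
\zeta(v):=\frac{(\max\{v^2-S^2,0\})^6}{(S+1)^2-v^2},\qquad L^\varepsilon:=L+\zeta(v)+\frac\varepsilon2v^2.
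\]
The function $\zeta$ is $C^4$, nonnegative and convex. It vanishes on $[-S,S]$, and $\zeta'(v)\to\pm\infty$ as $v\to\pm(S+1)$. So the equation $L^\varepsilon_v(t,x,v)=p$ defines a $C^3$ function $v=U^\varepsilon(t,x,p)$ on $I\times\R^2$, with $|U^\varepsilon|<S+1$. The Euler equation of $L^\varepsilon$ becomes
\[
x'=U^\varepsilon(t,x,p),\qquad p'=L_x(t,x,U^\varepsilon(t,x,p)).
\]

Let $\pi=(a,b)\in P$. For each $p_0\in\R$, the solution with $x(-1)=a$ and $p(-1)=p_0$ exists on $I$. It satisfies $|x|\leq3S+2$, and $|p'|$ has a bound independent of $\pi$, $p_0$ and $\varepsilon$. Hence $x(1)\to a\pm2(S+1)$ as $p_0\to\pm\infty$. Also $\partial x(1)/\partial p_0\neq0$, because by (\ref{eq45}) a solution of the Jacobi equation with $h(\pm1)=0$ is zero. Since $|b-a|\leq2S$, there is exactly one $p_0$ for which $x(1)=b$, and it is a $C^3$ function of $\pi$. Let $x^\varepsilon(t,\pi)$ be the corresponding solution. Both $x^\varepsilon$ and $(x^\varepsilon)'$ are $C^3$ on $I\times P$.

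At some time $(x^\varepsilon)'=(b-a)/2\in[-S,S]$. So $p$ is bounded at this time, and hence on $I$, uniformly in $\pi$ and $\varepsilon$. The same is then true of $\zeta'((x^\varepsilon)')$. Consequently there is $S_1<S+1$ such that $|(x^\varepsilon)'|\leq S_1$ for all $\pi$ and $\varepsilon$.

By convexity $x^\varepsilon(\cdot,\pi)$ minimizes the integral of $L^\varepsilon$ under its boundary conditions. The minimal value $W^\varepsilon(\pi)$ is convex in $\pi$. Comparing with $x(\pi)$ we find
\[
V\leq W^\varepsilon\leq V+\varepsilon S^2.
\]
By Subsection \ref{ss23}, $D_FW^\varepsilon\to D_FV$ locally uniformly on $P$ as $\varepsilon\to0$.

{\sf Step 3: the ends.} Let $v_0:=x(\pi_0)'(1)$, and let $v_*$ be a cluster value of $(x^\varepsilon)'(1,\pi)$ as $(\pi,\varepsilon)\to(\pi_0,0)$. Passing to the limit in $W^\varepsilon_b(\pi)=L^\varepsilon_v(1,b,(x^\varepsilon)'(1,\pi))$ gives
\[
L_v(1,b_0,v_*)+\zeta'(v_*)=V_b(\pi_0)=L_v(1,b_0,v_0)+\zeta'(v_0).
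\]
The function $L_v(1,b_0,\cdot)+\zeta'$ is nondecreasing, and its derivative at $v_0$ is positive by (C{\sc end}). Hence $v_*=v_0$. The same argument applies at $t=-1$. So $L^\varepsilon_{vv}$ has a positive lower bound at both ends of $x^\varepsilon(\cdot,\pi)$, for all small $\varepsilon$ and all $\pi$ in a ball $P_0$ centered at $\pi_0$.

{\sf Step 4: conclusion.} Take $S_2\in\,]S_1,S+1[$ and $\Omega:=[-3S-3,3S+3]\times[-S_2,S_2]$. We have $L^\varepsilon_{xv}=L_{xv}$ and $L^\varepsilon_{vv}\geq L_{vv}+\varepsilon$. By (C{\sc int}2) and Steps 2 and 3, Proposition \ref{prop41} applies to $L^\varepsilon$ on $P_0$, with $K_0$ independent of the small parameter $\varepsilon$. By Ascoli's theorem, the limit $V$ of the functions $W^\varepsilon$ is $C^{2,1/5}$ on $P_0$. \qed

\subsection{Proof of Corollary \ref{cor32}.} The substitution $x(t)=a+\int_{-1}^tu\,ds$ identifies $(\mathcal{M},b-a)$ with $(\mathcal{V},(a,b))$ for $L(t,x,v):=F(t,v)$. Here $L_{xv}=0$, so Theorem \ref{th31} applies at $(0,\pi_0)$, and (\ref{eq31}) gives $V'=\mu$. \qed

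\section{The limits of the envelope theorem}
We begin with the statement. The second subsection solves the problems in which $L$ does not depend on $x$, the third builds a local model of the singularity, and the last one proves the statement.

\subsection{An optimality theorem.}
\begin{theorem}\label{th51} {\bf (Optimality).} In each assertion below, the stated regularity fails on every neighborhood of $\pi_0$.
\begin{itemize}
\item[{\bf (I)}] For $L=\frac14v^4+t^2v$ and $\pi_0=(0,-\frac65)$, the assumptions of Theorem \ref{th31} hold, and $V$ is not $C^{2,\alpha}$ for any $\alpha>\frac15$.
\item[{\bf (II)}] There is a $C^\infty$ function $L(t,v)$, strictly convex in $v$, which satisfies the assumptions of Theorem \ref{th31} at $\pi_0=(0,0)$ and has the following properties. The solution $x(\pi)$ is unique, and $[\pi\mapsto x(\pi)]$ is Fr\'echet differentiable from $\R^2$ into $C^1(I,\R)$ at every point. Nevertheless $V$ is not $C^{2,\alpha}$ for any $\alpha>\frac15$.
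\item[{\bf (III)}] For each $\alpha\in\,]0,1]$ there are a polynomial $L(t,v)$ and a point $\pi_0$ which satisfy (C{\sc sol}), (C{\sc int}1) and (C{\sc int}2), and for which $V$ is not $C^{2,\alpha}$.
\item[{\bf (IV)}] For $L=v^4+(2tv+x)^2$ and $\pi_0=(0,0)$, conditions (C{\sc sol}), (C{\sc int}1) and (C{\sc end}) hold, and $V$ is not $C^{2,\alpha}$ for any $\alpha>0$.
\item[{\bf (V)}] There are a $C^\infty$ function $L(t,v)$, strictly convex in $v$, and $\pi_0\in\R$ with the following properties. The problem of minimizing $J$ under the constraints $x(\pm1)=0$ and $\int_Ix\,dt=\pi$ has a unique solution, which is continuous in $\pi$ for the $C^1$ norm and satisfies (C{\sc end}). Its value function is not $C^2$, and its multiplier is not $C^1$.
\item[{\bf (VI)}] There are a $C^\infty$ function $L(t,v)$, strictly convex in $v\in\R^2$, and $\pi_0\in\R$ with the following properties. The problem of minimizing $J$ on $C^1(I,\R^2)$ under $x(-1)=(0,0)$ and $x(1)=(0,\pi)$ has a unique solution, which is continuous in $\pi$ for the $C^1$ norm. The matrix $L_{vv}$ is positive definite at both ends of $x(\pi_0)$. The value function is not $C^2$.
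\end{itemize}
\end{theorem}

\begin{remark}\label{rem52}
After the changes described in the Introduction, example (II) meets all the assumptions of Theorem 5.1(III) of \cite{BY1}: its integrand is smooth, its solution is differentiable, and it has no integral constraint. Since $L$ does not depend on $x$ in (I) and (II), these examples also show that the exponent of Corollary \ref{cor32} is optimal. The integral constraint in (V) has a nonzero differential, so it is qualified in the sense of \cite{BY1}.
\end{remark}

\subsection{Integrands which do not depend on the state.}
\begin{lemma}\label{lem53}
Let $L(t,v)$ be $C^\infty$, and assume that $L_v(t,\cdot)$ is an increasing homeomorphism of $\R$ for each $t\in I$. Let $U(t,\cdot)$ be its inverse, and $\Pi(p):=\int_IU(t,p)\,dt$. Then $\Pi$ is an increasing homeomorphism of $\R$. The unique solution of $(\mathcal{V},(a,b))$ has the derivative $U(\cdot,\Pi^{-1}(b-a))$. Moreover $V(a,b)=V_0(b-a)$, where $V_0'=\Pi^{-1}$. Conditions (C{\sc sol}), (C{\sc int}1) and (C{\sc int}2) hold at every $\pi_0$.
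\end{lemma}
\begin{proof}
The function $U$ is continuous, and it increases from $-\infty$ to $+\infty$ in $p$. This gives the assertion on $\Pi$. By strict convexity, for $x\in C^1(I,\R)$,
\[
J(x)\geq\int_IL(t,U(t,p))\,dt+p\,([x]-\Pi(p)),
\]
with equality if and only if $x'=U(\cdot,p)$. This identifies the solution. It also shows that the continuous function $\Pi^{-1}$ is a subgradient of $V_0$ at every point, so it is the derivative of $V_0$. The last assertion is now immediate.
\end{proof}

\subsection{A model of the singularity.} For $\delta>0$, the substitution $t=\sqrt s\,\tau$ gives, as $s\to0+$,
\begin{equation}\label{eq51}
\int_{-\delta}^\delta\big((s+t^2)^{1/3}-|t|^{2/3}\big)\,dt\sim c_0s^{5/6},\qquad c_0:=\int_\R\big((1+\tau^2)^{1/3}-|\tau|^{2/3}\big)\,d\tau.
\end{equation}
The last integrand is positive and is $O(|\tau|^{-4/3})$ at infinity, so $0<c_0<+\infty$. The number $5/6$ is the classical exponent of the cusp $v^3+t^2$ in the asymptotics of integrals (cf. \cite{AGV}).

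\begin{lemma}\label{lem54}
There is $\Theta\in C^\infty(I\times\R,\R)$ with the following properties.
\begin{itemize}
\item[{\bf (a)}] Each $\Theta(t,\cdot)$ is an increasing homeomorphism of $\R$, and $\Theta(t,w)=w$ when $|t|\geq\frac12$ or $|w|\geq\frac12$.
\item[{\bf (b)}] For $\theta\in[0,1]$, let $Z^\theta(t,\cdot)$ be the inverse of $\Theta^\theta(t,w):=(1-\theta)\Theta(t,w)+\theta w$, and let $\Gamma^\theta(w):=\int_I(Z^\theta(t,w)-w)\,dt$. Then $\Gamma^\theta\to\Gamma^0$ uniformly as $\theta\to0$, and $\Gamma^0(0)-\Gamma^0(-s)\sim c_0s^{5/6}$ as $s\to0+$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a smooth function $\xi$ with $\xi(w)=w^3$ near $0$, $\xi(w)=w$ for $|w|\geq\frac12$, and $\xi'(w)>0$ for $w\neq0$. Take smooth functions $\omega_1,\omega_2$ with values in $[0,1]$, equal to $1$ near $0$, and supported in $]-\frac12,\frac12[$. We choose the support of $\omega_1$ so small that $t^2\omega_1(t)\sup|\omega_2'|<1$. Set
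\[
\Theta(t,w):=u+t^2\omega_1(t)\omega_2(u),\qquad\text{where}\quad u:=(1-\omega_1(t))w+\omega_1(t)\xi(w).
\]
Property (a) is clear. The uniform convergence in (b) holds because $Z^\theta(t,w)-w$ is continuous in $(\theta,t,w)$ and has compact support.

The derivative $\Theta_w$ vanishes only where $w=0$ and $\omega_1(t)=1$, and there $\Theta=t^2$. So $\Theta_w>0$ on the set $\{\Theta=0\}$, except at the origin. Near the origin $\Theta=w^3+t^2$. Hence, for a small $\delta>0$ and for $w$ near $0$, we have $Z^0(t,w)=(w-t^2)^{1/3}$ when $|t|\leq\delta$, while $Z^0$ is smooth when $|t|\geq\delta$. Thus $\Gamma^0(0)-\Gamma^0(-s)$ differs from the first integral in (\ref{eq51}) by $O(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{th51}.} In (II) and (V) we let singularities accumulate at a point where the data are flat, a device which is also found in \cite{Ki1} and \cite{Bo}.
\vskip1mm
\noindent
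{\bf Conclusion (I).} In Lemma \ref{lem53} we have $U(t,p)=(p-t^2)^{1/3}$, and $\Pi(0)=-\frac65$. For $p=0$ the velocity at both ends is $-1$, so (C{\sc end}) holds. By (\ref{eq51}), $\Pi(0)-\Pi(-s)\sim c_0s^{5/6}$. Therefore
\[
V_0'(-\tfrac65)=0,\qquad V_0'(-\tfrac65-d)\sim-(d/c_0)^{6/5}\quad\text{as }d\to0+.
\]
We conclude by Subsection \ref{ss21}.
\vskip1mm
\noindent
{\bf Conclusion (II).} {\sf Step 1: a flat integrand.} Choose $\psi,\kappa\in C^\infty(I,[0,1])$ such that $\psi=1$ on $[-\frac12,\frac12]$, $\kappa(\pm1)=1$ and $\kappa\psi=0$. Set $\varphi^0(t,0):=0$ and
\[
\varphi^0(t,v):=\kappa(t)v+v\exp\big(-\psi(t)|v|^{-1}-|v|^{-1/2}\big)\qquad(v\neq0).
\]
This function is $C^\infty$, and $\varphi^0_v>0$ for $v\neq0$. Each $\varphi^0(t,\cdot)$ is an odd increasing homeomorphism of $\R$. Let $U^0(t,\cdot)$ be its inverse, and $\Pi^0:=\int_IU^0(t,\cdot)\,dt$. For $|t|\leq\frac12$, $\varphi^0(t,v)$ is a function $\phi(v)$ of $v$ alone, all of whose derivatives vanish at $0$. We claim that
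\begin{equation}\label{eq52}
N\,U^0(t,\pm e^{-N})\to\pm\psi(t)\quad\text{uniformly on $I$ as }N\to+\infty.
\end{equation}
Fix $\eta>0$. At $v=(\psi(t)+\eta)/N$ we have
\[
\varphi^0(t,v)\geq\frac\eta N\exp\Big(-\frac N{1+\eta}-\sqrt{N/\eta}\Big),
\]
which exceeds $e^{-N}$ for large $N$. At $v=(\psi(t)-\eta)/N$, with $N\geq1$, either $v\leq0$, or else $\kappa(t)=0$, $0<v<1$ and $\psi(t)/v>N$. In both cases $\varphi^0(t,v)<e^{-N}$. Since $\varphi^0$ is odd in $v$, (\ref{eq52}) is proved.

{\sf Step 2: insertion of the model.} For $j\geq2$ the intervals $I_j:=[2^{-j}-4^{-j},2^{-j}+4^{-j}]$ are disjoint. Let $\theta_j\in\,]0,1]$; these numbers will be chosen in Step 4. We define
\[
\Xi(t,v):=2^{-j}+4^{-j}\,\Theta^{\theta_j}\big(t,4^j(v-2^{-j})\big)\quad\text{if }v\in I_j,
\]
and $\Xi(t,v):=v$ if $v$ lies in no $I_j$. Each $\Xi(t,\cdot)$ is an increasing homeomorphism of $\R$ which preserves every $I_j$. We set
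\[
\varphi(t,v):=\varphi^0(t,\Xi(t,v)),\qquad L(t,v):=\int_0^v\varphi(t,w)\,dw.
\]
For $v\neq0$, $\varphi$ is smooth and $\varphi_v>0$. The difference $\varphi-\varphi^0$ vanishes outside the sets $[-\frac12,\frac12]\times I_j$, where it equals $\phi(\Xi)-\phi(v)$. On such a set the derivatives of $\Xi$ of order $n$ are $O(4^{jn})$, uniformly in $\theta_j$, while each derivative of $\phi$ is $O(2^{-jN})$ for every $N$. So all the derivatives of $\varphi-\varphi^0$ tend to $0$ as $v\to0$, uniformly in $t$. Hence $L$ is $C^\infty$, and Lemma \ref{lem53} applies. We have $x(\pi_0)=0$ and $L_{vv}(\pm1,0)=1$, which gives (C{\sc end}).

{\sf Step 3: differentiability of the solution.} By Lemma \ref{lem53} it suffices to show that $[d\mapsto U(\cdot,\Pi^{-1}(d))]$ is differentiable from $\R$ into $C^0(I,\R)$. Note that $U(\cdot,0)=0$. For $p\neq0$, $U$ is smooth and $\Pi'(p)>0$, which settles the case $d\neq0$. Next, $U(t,p)=\Xi(t,\cdot)^{-1}(U^0(t,p))$. Since $I_j$ has length $2\cdot4^{-j}$, we get $|U-U^0|\leq8(U^0)^2$. So (\ref{eq52}) also holds for $U$, and $N\,\Pi(\pm e^{-N})\to\pm\int_I\psi\,dt$. Therefore
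\[
\frac1d\,U(\cdot,\Pi^{-1}(d))\to\frac\psi{\int_I\psi\,dt}\quad\text{uniformly as }d\to0.
\]

{\sf Step 4: choice of the $\theta_j$.} For $p\in\phi(I_j)$ we have
\begin{equation}\label{eq53}
\Pi(p)=\Pi^0(p)+4^{-j}\,\Gamma^{\theta_j}\big(4^j(\phi^{-1}(p)-2^{-j})\big).
\end{equation}
For every $\theta_j\in[0,1]$, the right-hand side is an increasing homeomorphism from $\phi(I_j)$ onto the fixed interval $T_j:=\Pi^0(\phi(I_j))$. These intervals shrink to $0$ as $j\to+\infty$.

The restriction of $V_0'=\Pi^{-1}$ to $T_j$ depends only on $\theta_j$. As $\theta_j\to0$, it converges uniformly to the inverse $w_j$ of the function (\ref{eq53}) with $\theta_j=0$. On $\phi(I_j)$ the functions $\Pi^0$ and $\phi^{-1}$ are smooth, with positive derivatives. By Lemma \ref{lem54}(b), the increment of $w_j$ on the left of the point $w_j^{-1}(\phi(2^{-j}))$ is equivalent to a nonzero multiple of the power $6/5$ of the distance to that point. So $w_j$ does not belong to $C^{1,\alpha_j}(T_j)$, where $\alpha_j:=\frac15+\frac1j$. By Ascoli's theorem we can then choose $\theta_j>0$ so small that
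\[
\Vert V_0'\Vert_{C^{1,\alpha_j}(T_j)}\geq j.
\]
If $V_0$ were $C^{2,\alpha}$ near $0$ for some $\alpha>\frac15$, these norms would be bounded for large $j$. This proves (II).
\vskip1mm
\noindent
{\bf Conclusion (III).} Take an odd integer $n>1/\alpha$ and $L:=\frac1{n+1}v^{n+1}-(1+t)v$. In Lemma \ref{lem53}, $U(t,p)=(p+1+t)^{1/n}$, so $\Pi$ is $C^1$ and $\Pi'(p)=(p+2)^{1/n}-p^{1/n}$. Let $\pi_0:=(0,\Pi(0))$. Since $\Pi'(0)>0$, if $V_0'=\Pi^{-1}$ were $C^{1,\alpha}$ near $\Pi(0)$, then $\Pi'$ would be $\alpha$-H\"older near $0$. It is not.
\vskip1mm
\noindent
{\bf Conclusion (IV).} This example rests on the critical case of Hardy's inequality. Condition (C{\sc int}1) is clear. The solution at $\pi_0$ is $0$, and $L_{vv}(\pm1,0,0)=8$, so (C{\sc end}) holds.

For $|\pi|<1$ the direct method gives a minimizer $x$ in the Sobolev space $W^{1,4}(I)$, with a norm bounded independently of $\pi$. As $J$ is differentiable on this space, $p:=4(x')^3+8t^2x'+4tx$ agrees almost everywhere with a primitive of $2(2tx'+x)$. Both $p$ and $p'$ are bounded in $L^1$, so this primitive is uniformly bounded. The map $v\mapsto4v^3+8t^2v$ has an inverse which is jointly continuous in $t$ and in its argument. Hence $x'$ is continuous and uniformly bounded. This proves (C{\sc sol}), and shows that $V$ is also the minimal value on $W^{1,4}(I)$.

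For $t>0$ and $w:=\sqrt t\,x$ we have $(2tx'+x)^2=4t(w')^2$. Given $\theta\in\,]0,1[$, we use the competitor equal to $0$ on $[-1,\theta]$ and to $b\,t^{-1/2}\log(t/\theta)/\log(1/\theta)$ on $[\theta,1]$. It gives
\[
0\leq V(0,b)\leq K_\theta\,b^4+\frac{4b^2}{\log(1/\theta)},
\]
where $K_\theta$ does not depend on $b$. As $\theta$ is arbitrary, $V(0,b)=o(b^2)$.

On the other hand, let $S\geq1$ bound the solutions, let $0<b<1$, and put $\theta:=(b/2S)^2$. For the solution at $(0,b)$ we have $|w(\theta)|\leq b/2$ and $w(1)=b$. The Cauchy--Schwarz inequality gives
\[
V(0,b)\geq4\int_\theta^1t(w')^2\,dt\geq\frac{b^2}{2\log(2S/b)}.
\]
A $C^{2,\alpha}$ function which is $o(b^2)$ is $O(|b|^{2+\alpha})$. So $V$ is not $C^{2,\alpha}$ near $\pi_0$.
\vskip1mm
\noindent
{\bf Conclusion (V).} Let $\beta$ be an odd increasing homeomorphism of $\R$, of class $C^\infty$, with $\beta(1)=1$, whose derivative vanishes exactly at $0$ and at the points $\pm2^{-j}$, $j\geq1$. Let $\gamma:=\beta^{-1}$ and
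\[
L(t,v):=\int_0^v\beta(w)\,dw+t^3v,\qquad x^\lambda(t):=-\int_{-1}^t\gamma(\lambda s+s^3)\,ds\quad(\lambda\in\R).
\]
Since $\gamma$ is odd, $x^\lambda(\pm1)=0$. An integration by parts gives
\[
\Pi(\lambda):=\int_Ix^\lambda\,dt=-\int_It\,(x^\lambda)'\,dt=2\int_0^1t\,\gamma(\lambda t+t^3)\,dt.
\]
So $\Pi$ is an increasing homeomorphism of $\R$. Along $x^\lambda$ we have $L_v=-\lambda t$. By strict convexity, every $x\neq x^\lambda$ with $x(\pm1)=0$ satisfies
\[
J(x)>J(x^\lambda)+\lambda\Big(\int_Ix\,dt-\Pi(\lambda)\Big).
\]
Thus $x^\lambda$ is the unique solution for $\pi=\Pi(\lambda)$, its multiplier is $\lambda$, and $V'=\Pi^{-1}$. Let $\pi_0:=\Pi(0)$. The velocities at the ends of $x^0$ are $\pm1$, so (C{\sc end}) holds.

We first show that
\begin{equation}\label{eq54}
\Pi(\lambda)-\Pi(0)\leq\tfrac23\gamma(2)\,\lambda\qquad(0\leq\lambda\leq1).
\end{equation}
For $v>0$, let $\vartheta(\lambda,v)$ be the positive root of $\vartheta^3+\lambda\vartheta=\beta(v)$. By Fubini's theorem, $\Pi(\lambda)=\int_0^{\gamma(2)}\max\{1-\vartheta(\lambda,v)^2,0\}\,dv$. Moreover $|(\vartheta^2)_\lambda|=2\vartheta^2/(3\vartheta^2+\lambda)\leq\frac23$. This gives (\ref{eq54}).

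Next we show that $\Pi$ is Lipschitz on no neighborhood of $0$. Define $t_j\in\,]0,1[$ by $2t_j^3=\beta(2^{-j})$, and put $\lambda_j:=-3t_j^2$, so that $\lambda_j\to0$. On $[0,1]$,
\[
0\leq\lambda_jt+t^3+2t_j^3=(t-t_j)^2(t+2t_j)\leq3(t-t_j)^2.
\]
So, for small $\eta>0$ and $t_j\leq t\leq t_j+\sqrt{\eta t_j/6}$,
\[
\lambda_jt+t^3\geq-2t_j^3,\qquad(\lambda_j-\eta)t+t^3\leq-2t_j^3-\tfrac12\eta t_j.
\]
The nonnegative function $\beta'$ vanishes at $-2^{-j}$, so $\beta''$ vanishes there too. Hence $\gamma(-2t_j^3)-\gamma(-2t_j^3-s)\geq cs^{1/3}$ for some $c>0$ and all small $s>0$. On the rest of $[0,1]$ we only use that $\gamma$ increases. We obtain
\[
\Pi(\lambda_j)-\Pi(\lambda_j-\eta)\geq c_j\eta^{5/6}
\]
for some $c_j>0$ and all small $\eta>0$. Thus $\Pi$ is not Lipschitz near $\lambda_j$.

If $V'=\Pi^{-1}$ were $C^1$ near $\pi_0$, then (\ref{eq54}) would give $V''(\pi_0)>0$. Then $\Pi$ would be Lipschitz near $0$, a contradiction.
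\vskip1mm
\noindent
{\bf Conclusion (VI).} With the notation of the proof of (V), we take
\[
L(t,v_1,v_2):=\int_0^{v_1}\beta(w)\,dw+t^3v_1+\tfrac12(v_2+tv_1)^2,
\]
which is strictly convex in $(v_1,v_2)$. Consider the curve defined by $x_1=x^\lambda$, $x_2(-1)=0$ and $x_2'=\lambda-tx_1'$. Along it $(L_{v_1},L_{v_2})=(0,\lambda)$, and it ends at $(0,2\lambda+\Pi(\lambda))$. As in Lemma \ref{lem53}, it is the unique solution for $\pi=2\lambda+\Pi(\lambda)$, and $V'(\pi)=\lambda$. Let $\pi_0:=\Pi(0)$. The determinant of $L_{vv}$ is $\beta'(v_1)$, which is positive at both ends of $x(\pi_0)$.

The function $\lambda\mapsto2\lambda+\Pi(\lambda)$ satisfies a bound of the form (\ref{eq54}), and it is Lipschitz on no neighborhood of $0$. As in (V), its inverse $V'$ is not $C^1$ near $\pi_0$. \qed

\end{document}
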